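# Interchangeable Gradual Mechanisms: A Canonical Form under Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chew and Wang (2022) reduce every gradual mechanism to a unique immediate one with the same information flows. Call two mechanisms *interchangeable* if they truthfully implement the same social choice functions under all private-value preferences. Equal information flows are sufficient for this, but under dominance with three or more agents they are not necessary. This paper gives the exact classification for deterministic gradual mechanisms with finitely many agents, arbitrary type spaces, and no infinite play. Under dominance, each mechanism is interchangeable with a unique one that is immediate and has *connected* information sets. This representative is the most informative in its class and the fastest at every type profile. It can take two rounds where the immediate form takes arbitrarily many. We also characterize, by a comparison of messages, when one mechanism implements everything that another does. The results hold for every family of deviating coalitions that contains the singletons and is closed under subsets. The classification of Chew and Wang is the case in which all coalitions may deviate.

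## 1. Introduction

A social choice function can usually be carried out by many dynamic procedures. The choice among them matters for obviousness (Li, 2017), credibility (Akbarpour and Li, 2020), and the dominance of truth-telling (Mackenzie and Zhou, 2022; Nagel and Saitto, 2025). A designer would therefore like to know which differences between procedures can affect incentives.

The classical answer uses transformations that preserve a normal form (Thompson, 1952; Elmes and Reny, 1994). Battigalli, Leonetti, and Maccheroni (2020) show that finite game structures have the same reduced strategies exactly when they have the same minimal reduction. Chew and Wang (2022) bring this *behavioral equivalence* to gradual mechanisms, in which agents report their types in steps. They identify it with equality of information flows and find a unique *immediate* mechanism in each class.

Their theorem gives a sufficient condition for interchangeability. The following example shows that the condition is not necessary.

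> Two members of a committee vote simultaneously on a binary question. A third is consulted only if they disagree. In one procedure she is told who voted for what, and in the other she is not.

Both procedures are immediate. The third member has four reduced strategies in one and two in the other, so they are not behaviorally equivalent. Yet, whatever the outcomes and preferences, truth-telling is dominant in one exactly when it is dominant in the other. The reason is that neither early voter can turn one kind of tie into the other by acting alone.

This paper shows that disclosures of this kind account for the whole gap. Link two histories in an information set when a unilateral deviation can move play from one to the other, and split each information set into its connected components. Two mechanisms are interchangeable under dominance if and only if they are informationally equivalent after this splitting. We obtain a canonical mechanism for each class and a one-sided comparison in the spirit of Blackwell (1953). The same results hold for coalitional deviations. Throughout, mechanisms are deterministic, plays are finite, and interchangeability ranges over all social choice functions and all private-value preferences on fixed type spaces.

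The closest later work is Wang and Zheng (2025). For a given strategy-proof rule, they characterize the gradual mechanisms in which truth-telling is dominant. They use a transformation called *illuminating*, which partitions information sets, and a condition on preferences under which it preserves incentives. The splitting used here is a form of illuminating. For individual deviations, Proposition 1 below is essentially their pairwise form of the incentive constraints, and Proposition 4 concerns a case in which their condition is vacuous. The main new step is the converse, Proposition 5, which recovers the connected parts of information sets from the incentive constraints alone. Its use of product sets of strategies is related to Mailath, Samuelson, and Swinkels (1993). All results used below are proved here.

## 2. Interchangeability in Dynamic Implementation

Fix a finite set $N$ of agents and nonempty type spaces $\Theta_i$ of any cardinality. Let $\Theta=\prod_i\Theta_i$.

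**Definition 1.** A *gradual mechanism* $G$ is a dynamic game structure with perfect recall, no chance moves, and no infinite play, in which each history $h$ carries a product set $\Theta(h)=\prod_i\Theta_i(h)$ as follows.

1. The initial history carries $\Theta$.
2. At a non-terminal history $h$, one or more agents move simultaneously. The actions of an active agent $i$ form a partition of $\Theta_i(h)$ into at least two nonempty sets.
3. Each action profile leads to a successor, at which the set of each active agent is replaced by her action. The other agents' sets do not change.

Perfect recall means that all histories in an information set of $i$ are preceded by the same sequence of information sets and actions of $i$. Moves with a single action are excluded, as in Battigalli et al. (2020). We use the following notation.

| Object | Notation |
|---|---|
| Information set of agent $i$ | $\boldsymbol h$ |
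| Her report so far | $\Theta_i(\boldsymbol h)$, the common value of $\Theta_i(h)$ for $h\in\boldsymbol h$ |
| Her *message* | $\Theta_{-i}(\boldsymbol h)=\bigcup_{h\in\boldsymbol h}\Theta_{-i}(h)$ |
| Profiles passing through $\boldsymbol h$ | $\Theta(\boldsymbol h)=\Theta_i(\boldsymbol h)\times\Theta_{-i}(\boldsymbol h)$ |
| *Path* of $\theta$ | the chain of histories $h$ with $\theta\in\Theta(h)$ |
| End and length of that path | $z_G(\theta)$ and $\ell_G(\theta)$ |
| Terminal history reached by strategies $s$ | $Z(s)$ |
| *Cell* | $\Theta(z)$ for a terminal history $z$ |

The cells partition $\Theta$. We say that $G$ is a mechanism *for* $f:\Theta\to X$ if $f$ is constant on cells. Then $f$ determines the outcome function, which we therefore leave out of $G$. A strategy is *truthful* for type $t$ if it chooses the action containing $t$ whenever there is one.

An *environment* $(f,u)$ consists of an outcome set $X$, a function $f:\Theta\to X$, and utilities $u_i:X\times\Theta_i\to\mathbb R$. A *coalition family* $\mathcal K\subseteq 2^N$ is a family that contains all singletons and is closed under subsets. In particular, $\varnothing\in\mathcal K$.

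**Definition 2.** $G$ *$\mathcal K$-implements* $(f,u)$ if it is a mechanism for $f$ and no nonempty $K\in\mathcal K$, at any types $\theta_K$ and against any strategies $s_{-K}$, can make all its members strictly better off than under their truthful strategies.

$G'$ can *$\mathcal K$-replace* $G$ if it $\mathcal K$-implements every environment that $G$ does. The two are *$\mathcal K$-interchangeable*, written $G\approx G'$, if each can $\mathcal K$-replace the other.

The smallest family, $\mathcal K_1=\{K:|K|\le1\}$, gives the usual requirement that truth-telling be dominant. The largest, $2^N$, gives its group version.

An information set of $i$ *separates* two of her types if they lie in different actions there. Define the *conflict set*

$$C_G(\theta,\theta')=\{i:\text{some information set }\boldsymbol h\text{ of }i\text{ with }\theta,\theta'\in\Theta(\boldsymbol h)\text{ separates }\theta_i\text{ from }\theta_i'\}.$$

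A strategy $s_i$ is *consistent* with $\theta$ if it chooses the action containing $\theta_i$ at each information set of $i$ on the path of $\theta$. Three facts follow from the definitions.

- **(F1)** $\theta\in\Theta(Z(s))$ if and only if every $s_i$ is consistent with $\theta$.
- **(F2)** Some strategy of $i$ is consistent with every profile in $Y\subseteq\Theta$ if and only if $i\notin C_G(\theta,\theta')$ for all $\theta,\theta'\in Y$.
- **(F3)** $C_G(\theta,\theta')$ depends only on $z_G(\theta)$ and $z_G(\theta')$, and it is empty exactly when they coincide. If $i\in C_G(\theta,\theta')$, then $\theta_i\notin\Theta_i(z_G(\theta'))$, so in particular $\theta_i\ne\theta'_i$.

**Proposition 1.** *A mechanism $G$ for $f$ fails to $\mathcal K$-implement $(f,u)$ if and only if there are $\theta,\theta'\in\Theta$ and a nonempty $K\in\mathcal K$ such that $C_G(\theta,\theta')\subseteq K$ and*

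$$u_i(f(\theta'),\theta_i)>u_i(f(\theta),\theta_i)\quad\text{for all }i\in K.$$

*Proof.* Given such $\theta,\theta',K$, use (F2) to choose $s_{-K}$ consistent with both profiles. Against $s_{-K}$, truthful play for $\theta_K$ yields $f(\theta)$, and truthful play for $\theta'_K$ yields $f(\theta')$.

Conversely, suppose that $K$ has a profitable deviation at types $\theta_K$. Its truthful play ends in a cell containing a profile $\theta$ that extends $\theta_K$. Take $\theta'$ in the cell reached by the deviation. By (F1) and (F2), $C_G(\theta,\theta')\subseteq K$. ∎

**Proposition 2.** *$G'$ can $\mathcal K$-replace $G$ if and only if, for all $\theta,\theta'\in\Theta$ and $K\in\mathcal K$,*

$$C_{G'}(\theta,\theta')\subseteq K\ \Longrightarrow\ C_G(\theta,\theta')\subseteq K.\tag{1}$$

*Proof.* Suppose (1) holds. The case $K=\varnothing$ shows that $G'$ is a mechanism for $f$ whenever $G$ is. Proposition 1 then shows that $G'$ can replace $G$.

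Suppose (1) fails at $\theta,\theta'$. We may take $K=C_{G'}(\theta,\theta')$. The histories $z=z_G(\theta)$ and $z'=z_G(\theta')$ are distinct. Let the outcomes be the terminal histories of $G$, and let $f=z_G$. Set $u_i(w,t)=3$ if $t\in\Theta_i(w)$ and $u_i(w,t)=0$ otherwise, with the exceptions

$$u_i(z,\theta_i)=1,\qquad u_i(z',\theta_i)=2\qquad(i\in K).$$

$G'$ does not $\mathcal K$-implement this environment. If $K=\varnothing$, it is not a mechanism for $f$. Otherwise Proposition 1 applies to $\theta,\theta',K$.

Now take any $\alpha,\beta\in\Theta$ and $i\in C_G(\alpha,\beta)$. By (F3), $\alpha_i$ belongs to $\Theta_i(f(\alpha))$ but not to $\Theta_i(f(\beta))$. Hence

$$u_i(f(\alpha),\alpha_i)>u_i(f(\beta),\alpha_i)\quad\text{unless } i\in K,\ f(\alpha)=z,\text{ and } f(\beta)=z'.\tag{2}$$

Suppose that $\alpha,\beta$ witnessed a failure of $G$ as in Proposition 1. Then $C_G(\alpha,\beta)$ would be nonempty, and all its members would fall under the exception in (2). By (F3), $C_G(\theta,\theta')=C_G(\alpha,\beta)\subseteq K$, a contradiction. So $G$ $\mathcal K$-implements $(f,u)$. ∎

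The proof needs only one social choice function, namely any that assigns distinct outcomes to the cells of $G$. When $\Theta$ is finite it also works with strict preferences, since its inequalities survive a small perturbation of $u$.

## 3. Comparing Information Flows

For types $t,t'\in\Theta_i$, let $M_i^G(t,t')$ be the collection of messages at the information sets that separate $t$ from $t'$. It describes what agent $i$ knows when she has to distinguish these types.

Two such information sets have disjoint messages. Indeed, if both messages contained $r$, both sets would lie on the path of $(t,r)$, but $t'$ is ruled out after the first. By definition,

$$i\in C_G((t,r),(t',r'))\iff r\text{ and }r'\text{ lie in a common member of }M_i^G(t,t').\tag{3}$$

**Definition 3.** $G'$ is *no more informative* than $G$, written $G'\sqsubseteq G$, if for all $i,t,t'$ each member of $M_i^G(t,t')$ is contained in a member of $M_i^{G'}(t,t')$.

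Thus whenever $G$ asks an agent to distinguish two types, $G'$ also asks her, and tells her no more when it does. By (3) and disjointness,

$$G'\sqsubseteq G\iff C_G(\theta,\theta')\subseteq C_{G'}(\theta,\theta')\text{ for all }\theta,\theta'.\tag{4}$$

We recall three notions from Chew and Wang (2022).

- Two mechanisms are *informationally equivalent* if they have the same cells and, for each information set $\boldsymbol h$ of an agent $i$ in either one, she has an information set $\boldsymbol h'$ in the other with $\Theta_{-i}(\boldsymbol h')=\Theta_{-i}(\boldsymbol h)$ and $\Theta_i(\boldsymbol h')\supseteq\Theta_i(\boldsymbol h)$.
- A *reduced strategy* is a class of strategies that reach the same terminal history against every $s_{-i}$. Two mechanisms are *behaviorally equivalent* if there are bijections $\sigma_i$ of reduced strategies and $g$ of terminal histories with $g(Z(s))=Z'(\sigma(s))$.
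- A mechanism is *immediate* if (i) each agent's messages strictly shrink along every path, and (ii) an information set $\boldsymbol h$ of $i$ contains every non-terminal $h$ with $\Theta_i(h)=\Theta_i(\boldsymbol h)$ and $\Theta_{-i}(h)\subseteq\Theta_{-i}(\boldsymbol h)$.

Call a behavioral equivalence *cell-preserving* if $\Theta(g(z))=\Theta(z)$ for all $z$. The theorem of Chew and Wang must be read with this restriction. For one agent and a constant $f$, the menus $\{\{1\},\{2,3\}\}$ and $\{\{1,2\},\{3\}\}$ are behaviorally equivalent but have different cells.

**Proposition 3.** *The following are equivalent:*

*(a) $G$ and $G'$ are informationally equivalent;*

*(b) $C_G=C_{G'}$;*

*(c) there is a cell-preserving behavioral equivalence between them.*

*Each $G$ is informationally equivalent to a unique immediate mechanism $G^*$, and $\ell_{G^*}(\theta)\le\ell_G(\theta)$ for all $\theta$.*

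Apart from (b) and the bound on length, this is the theorem of Chew and Wang. Their proof uses a result on finite games, so Appendices A and B give a direct proof that covers arbitrary type spaces.

## 4. Interchangeability and Connectedness

Fix a coalition family $\mathcal K$.

**Definition 4.** Two histories $h,h'$ in the same information set of $G$ are *$G'$-linked* if $C_{G'}(\theta,\theta')\in\mathcal K$ for some $\theta\in\Theta(h)$ and $\theta'\in\Theta(h')$. Let $G[G']$ be obtained from $G$ by splitting every information set into its connected components under $G'$-links. Call $G$ *$\mathcal K$-connected* if $G[G]=G$.

A link means that, in $G'$, some permitted coalition can move play from $\Theta(h)$ to $\Theta(h')$ while the other agents' strategies stay fixed.

The structure $G[G']$ has the same histories as $G$, and it has perfect recall. To see this, let $h,h'$ be linked histories in an information set of $i$. Their $k$-th predecessors at which $i$ moves share an information set of $G$ and carry larger sets of profiles, so they too are linked. Hence $G[G']$ is a gradual mechanism.

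**Proposition 4.** *$G[G]\approx G$.*

*Proof.* Splitting information sets can only shrink conflict sets. By Proposition 2, it suffices to show that if $K\in\mathcal K$ and $C_G(\theta,\theta')\not\subseteq K$, then $C_{G[G]}(\theta,\theta')\not\subseteq K$.

Let $h$ be the first history on the path of $\theta$ at which some agent $i\notin K$ moves at an information set $\boldsymbol h$ witnessing $i\in C_G(\theta,\theta')$. Let $h'\in\boldsymbol h$ lie on the path of $\theta'$.

By the choice of $h$, each $j\notin K$ has a strategy that is consistent with $\theta'$ and follows the path of $\theta$ at all histories strictly before $h$. Against these strategies, truthful play for $\theta_K$ passes through $h$. Take $\alpha$ in the resulting cell. Then $\alpha\in\Theta(h)$, and $C_G(\alpha,\theta')\subseteq K$ by (F1) and (F2). So $h$ and $h'$ are $G$-linked, and $i\in C_{G[G]}(\theta,\theta')$. ∎

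The next proposition compares two mechanisms whose trees, orders of moves, and cells may all differ.

**Proposition 5.** *If $G'$ can $\mathcal K$-replace $G$, then $G'\sqsubseteq G[G']$.*

*Proof.* Condition (1) holds by Proposition 2. In this proof, histories and information sets belong to $G$, while strategies belong to $G'$.

*Step 1. If $i$ moves at $h$, and $\theta,\theta'\in\Theta(h)$ have $\theta_i,\theta_i'$ in different actions at $h$, then $i\in C_{G'}(\theta,\theta')$.*

Put $t=\theta_i$ and $t'=\theta'_i$. Let $r,r'\in\Theta_{-i}(h)$ differ in at most one coordinate. By (F3), the set $D=C_{G'}((t,r),(t',r'))$ contains at most one agent other than $i$. If $i\notin D$, then $D\in\mathcal K$, and (1) gives $i\notin C_G((t,r),(t',r'))$, which is false.

Thus, by (3), $r$ and $r'$ lie in a common member of $M_i^{G'}(t,t')$. These members are disjoint, and any two points of the product $\Theta_{-i}(h)$ are joined within it by finitely many changes of one coordinate. So one member contains all of $\Theta_{-i}(h)$, and (3) gives the claim.

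*Step 2. If each $s_j$ is consistent with some profile $\theta^j\in\Theta(h)$, then the cell of $G'$ reached by $s$ is contained in $\Theta(h)$.*

Suppose that this cell contains $\gamma\notin\Theta(h)$. Let $\underline h$ be the last predecessor of $h$ with $\gamma\in\Theta(\underline h)$. For some $j$ active at $\underline h$, the type $\gamma_j$ lies outside the action leading to $h$, whereas $\theta^j_j$ lies inside it. Step 1 gives $j\in C_{G'}(\gamma,\theta^j)$. But $s_j$ is consistent with both profiles, contradicting (F2).

*Step 3. If an information set $\boldsymbol h$ of $i$ separates $t$ from $t'$, and $h,h'\in\boldsymbol h$ are $G'$-linked, then $\Theta_{-i}(h)$ and $\Theta_{-i}(h')$ lie in the same member of $M_i^{G'}(t,t')$.*

By the proof of Step 1, each lies in some member. Suppose that these members differ. Choose $\alpha\in\Theta(h)$ and $\beta\in\Theta(h')$ with $C_{G'}(\alpha,\beta)\in\mathcal K$, and put $K=C_{G'}(\alpha,\beta)\setminus\{i\}\in\mathcal K$. Define two strategy profiles $s,s'$ that agree outside $K$.

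- Agent $i$ uses, in both, one strategy consistent with $(t,\alpha_{-i})\in\Theta(h)$ and with $(t',\beta_{-i})\in\Theta(h')$. It exists by (3) and (F2), because the two members differ.
- Each $j\notin K\cup\{i\}$ uses, in both, one strategy consistent with $\alpha$ and $\beta$.
- Each $j\in K$ is truthful for $\alpha_j$ in $s$ and for $\beta_j$ in $s'$.

Take $\gamma$ and $\gamma'$ in the cells reached by $s$ and $s'$. By (F1) and (F2), $C_{G'}(\gamma,\gamma')\subseteq K$. By Step 2, $\gamma\in\Theta(h)$ and $\gamma'\in\Theta(h')$.

The strategy of $i$ is consistent with both $\gamma$ and $(t,\alpha_{-i})$. So Step 1 places $\gamma_i$ in the same action at $\boldsymbol h$ as $t$. Likewise, $\gamma_i'$ lies in the same action as $t'$. Hence $i\in C_G(\gamma,\gamma')$. Since $i\notin K$, this contradicts (1).

Finally, apply Step 3 along chains of links. The message of each component of $\boldsymbol h$ lies in a single member of $M_i^{G'}(t,t')$. This is the statement $G'\sqsubseteq G[G']$. ∎

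These propositions combine to give the classification.

**Theorem.** *Fix finitely many agents, arbitrary type spaces, and a family $\mathcal K$ of coalitions that contains the singletons and is closed under subsets. For gradual mechanisms as in Definition 1, write $G^{\mathcal K}=(G[G])^*$.*

1. *$G^{\mathcal K}$ is the unique immediate and $\mathcal K$-connected mechanism that is $\mathcal K$-interchangeable with $G$.*
2. *The following are equivalent:*
   - *$G$ and $G'$ are $\mathcal K$-interchangeable;*
   - *$G[G]$ and $G'[G']$ are informationally equivalent;*
   - *there is a cell-preserving behavioral equivalence between $G[G]$ and $G'[G']$;*
   - *$G^{\mathcal K}=(G')^{\mathcal K}$.*
3. *If $G'\approx G$, then $G'\sqsubseteq G^{\mathcal K}$ and $\ell_{G^{\mathcal K}}(\theta)\le\ell_{G'}(\theta)$ for every $\theta$.*
4. *$G'$ can $\mathcal K$-replace $G$ if and only if $G'\sqsubseteq G[G']$.*

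*Proof.* *Part 4.* Proposition 5 gives one direction. For the other, suppose that $G'\sqsubseteq G[G']$ and $C_{G'}(\theta,\theta')\subseteq K\in\mathcal K$. Whenever the paths of $\theta$ and $\theta'$ meet the same information set of $G$, they do so at $G'$-linked histories. By (4),

$$C_G(\theta,\theta')=C_{G[G']}(\theta,\theta')\subseteq C_{G'}(\theta,\theta')\subseteq K.$$

Proposition 2 now applies.

*Part 2.* Propositions 2, 3, and 4 give $G^{\mathcal K}\approx G[G]\approx G$. If $G'\approx G$, then (1) holds in both directions, so $C_G(\theta,\theta')\in\mathcal K$ exactly when $C_{G'}(\theta,\theta')\in\mathcal K$. Thus $G[G']=G[G]$, and part 4 yields

$$G'\approx G\ \Longrightarrow\ G'\sqsubseteq G[G].\tag{5}$$

Suppose $G\approx G'$. Then $G'[G']\approx G$, so $G'[G']\sqsubseteq G[G]$ by (5). The reverse comparison holds by symmetry. By (4), these two mechanisms have the same conflict sets. By Proposition 3, that is equivalent to each of the last three conditions. Conversely, $G^{\mathcal K}=(G')^{\mathcal K}$ implies $G\approx G^{\mathcal K}\approx G'$.

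*Part 1.* The mechanism $F=G^{\mathcal K}$ is immediate and $F\approx G$. By part 2, $C_{F[F]}=C_{G[G]}=C_F$.

Suppose that an information set $\boldsymbol h$ of $i$ in $F$ had two components. Choose $\theta,\theta'$ passing through different components, with $\theta_i,\theta'_i$ in different actions. No other information set on the path of $\theta$ separates these types. So $i$ belongs to $C_F(\theta,\theta')$ but not to $C_{F[F]}(\theta,\theta')$, a contradiction. Hence $F$ is $\mathcal K$-connected.

If $G'\approx G$ is also immediate and $\mathcal K$-connected, then $G'=(G')^{\mathcal K}=G^{\mathcal K}$.

*Part 3.* The first claim follows from (4), (5), and $C_{G^{\mathcal K}}=C_{G[G]}$. For the second, $G^{\mathcal K}=(G'[G'])^*$ by part 2, and $G'[G']$ has the same histories as $G'$. Apply the bound in Proposition 3. ∎

Suppose that $\mathcal K$ contains every proper subset of $N$. Any two histories in an information set of $i$ are then linked, through profiles with the same $i$-th coordinate. So $G[G']=G$ for all $G'$, and parts 1 and 2 give the classes and representatives of Chew and Wang. In this case, which includes dominance with two agents, part 4 says that $G'$ can replace $G$ exactly when it is no more informative.

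Two examples, both with $\mathcal K=\mathcal K_1$, show what changes with three agents.

**Example 1 (the gain in speed is unbounded).** Let $m\ge2$, $\Theta_1=\Theta_2=\{1,\dots,m\}$, and $\Theta_3=\{1,\dots,m+1\}$. Agents 1 and 2 report their types simultaneously, and play ends if the reports differ. If both report $k$, agent 3 is asked whether her type is $l$, for $l=1,\dots,k$ in turn, until she says yes. She learns only that she is being asked.

Her $l$-th message is $\{(k,k):k\ge l\}$. This mechanism $G$ is already immediate and takes up to $m+1$ rounds. No two distinct diagonal histories are linked, so $G[G]$ tells her $k$. In $G^{\mathcal K_1}$ she then chooses once among $\{1\},\dots,\{k\},\{k+1,\dots,m+1\}$, and play ends within two rounds.

**Example 2 (a class may have no least informative member).** Let $\Theta_1=\Theta_2=\mathbb Z/3\mathbb Z$ and $\Theta_3=\{0,1\}$. Agents 1 and 2 report simultaneously, and then agent 3 reports. Telling her $\theta_1+\theta_2$, telling her $\theta_1-\theta_2$, and telling her both reports give interchangeable mechanisms.

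Every level set of the sum meets every level set of the difference. So a mechanism $G''$ no more informative than the first two has $M_3^{G''}(0,1)=\{\Theta_{-3}\}$. Its conflict set at $(0,0,0),(1,0,1)$ then contains agent 3, whereas under full disclosure this set is $\{1\}$. By Proposition 2, $G''$ lies outside the class.

The last proposition determines when informational equivalence is itself the exact criterion. For other solution concepts, interchangeability again means that truthful strategies implement the same environments.

**Proposition 6.** *Fix $N$.*

*(a) For coalition families $\mathcal K$ and $\mathcal L$, $\mathcal K$-interchangeability implies $\mathcal L$-interchangeability on all type spaces if and only if $\mathcal L\subseteq\mathcal K\cup\{N\}$. In particular, interchangeability under dominance coincides with informational equivalence on all type spaces if and only if $|N|\le2$.*

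*(b) Interchangeability under obvious dominance coincides with informational equivalence.*

*(c) If $\Theta$ is finite, so does interchangeability under Bayes–Nash equilibrium for any one fixed prior $p$ with full support.*

*Proof.* (a) Sufficiency follows from Proposition 2, since (1) is vacuous for $K=N$.

For necessity, take $L\in\mathcal L\setminus\mathcal K$ and $i\notin L$, and let all types be binary. The members of $L$ report simultaneously. If they are unanimous, $i$ reports, and otherwise play ends. She is told their common report in $G'$ but not in $G$. Since $L\notin\mathcal K$, we have $G[G]=G'$, so the two are $\mathcal K$-interchangeable. The conflict set of the all-zero and all-one profiles is $L$ in $G'$ and $L\cup\{i\}$ in $G$, so they are not $\mathcal L$-interchangeable.

For the last claim take $\mathcal L=2^N$, under which interchangeability means $C_G=C_{G'}$.

(b) Truth-telling is obviously dominant (Li, 2017) if, at each information set it can reach, every outcome of continuing truthfully is at least as good as every outcome of departing there. In a mechanism for $f$, this says that

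$$u_i(f(\theta),\theta_i)\ge u_i(f(\theta'),\theta_i)\quad\text{whenever }i\in C_G(\theta,\theta').$$

So equal conflict sets give interchangeability.

Conversely, interchangeable mechanisms have the same cells, as one sees from constant utilities with $f=z_G$ and with $f=z_{G'}$. Suppose that $i\in C_{G'}(\theta,\theta')\setminus C_G(\theta,\theta')$. Use the environment from the proof of Proposition 2 with $K=\{i\}$. By (2) and (F3), truth-telling is obviously dominant in $G$. It is not in $G'$. By symmetry, $C_G=C_{G'}$.

(c) Against truthful opponents of types $r$, a strategy $s_i$ reaches a terminal history $w$ exactly when $r\in\Theta_{-i}(w)$ and $s_i$ is consistent with the profiles in $\Theta(w)$. A cell-preserving behavioral equivalence therefore preserves the interim payoffs attainable by deviation. Truthful payoffs depend only on $(f,u)$ and $p$. This proves sufficiency.

Conversely, the cells agree as in (b). Suppose that $i\in C_G(\theta,\theta')\setminus C_{G'}(\theta,\theta')$. Let $f=z_G$ and set

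$$u_i(w,\theta_i)=\frac{1}{p(\Theta_{-i}(w)\mid\theta_i)}\quad\text{for }w\in\{f(\theta),f(\theta')\},$$

with all other utilities zero. In either mechanism, the interim payoff of type $\theta_i$ is the number of profiles among $\theta,\theta'$ with which her strategy is consistent. Truth-telling earns 1 by (F3). By (F2), a payoff of 2 is attainable in $G'$ but not in $G$. So truth-telling is an equilibrium only in $G$. By symmetry, interchangeability forces $C_G=C_{G'}$. ∎

## 5. Future Work

The necessity arguments let preferences vary freely. On a restricted domain, such as single-object auctions, mechanisms with the same canonical form remain interchangeable, but distinct classes may merge. The theorem does not say when the merged classes have canonical representatives.

A second question concerns chance moves. Proposition 5 uses the fact that every player's unilateral deviations generate incentive constraints. Nature's moves generate none, so randomized mechanisms would need a further argument.

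## Appendix A. The Equivalences in Proposition 3

Fix $i$ and $\theta$. Let $\boldsymbol h^1,\dots,\boldsymbol h^m$ be the information sets of $i$ on the path of $\theta$, in order. Write $P^k=\Theta_i(\boldsymbol h^k)$, $R^k=\Theta_{-i}(\boldsymbol h^k)$, and $P^{m+1}=\Theta_i(z_G(\theta))$. Then $P^{k+1}$ is the action at $\boldsymbol h^k$ containing $\theta_i$, and, using perfect recall,

$$\Theta_i=P^1\supsetneq\dots\supsetneq P^{m+1},\qquad R^1\supseteq\dots\supseteq R^m.$$

Call an information set *fresh* if no earlier information set of the same agent has the same message. By perfect recall, this does not depend on the path. The *record* of $(i,\theta)$ is the sequence

$$(\pi_1,\rho_1,\dots,\pi_q,\rho_q,\pi_{q+1}),$$

where the pairs $(\pi_l,\rho_l)$ list the pairs $(P^k,R^k)$ of the fresh sets and $\pi_{q+1}=P^{m+1}$. The $\rho_l$ are the distinct messages on the path, and $\pi_l$ is the largest $P^k$ with $R^k=\rho_l$.

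*Condition (a) is equivalent to equality of all records.* Under (a), each $\boldsymbol h^k$ is matched in $G'$ by an information set with the same message and a weakly larger set of own types. That information set also lies on the path of $\theta$. The same holds with the mechanisms exchanged, so the pairs $(\pi_l,\rho_l)$ agree. The last entries agree because the cells do.

Conversely, the cell of $\theta$ is the product of the last entries of its records. Every information set lies on some path, and the fresh set with the same message on that path in the other mechanism is the match that (a) requires.

*Condition (b) is equivalent to equality of all records.* For $t\in\Theta_i$,

$$\{r:i\in C_G(\theta,(t,r))\}=\begin{cases}\rho_l&\text{if }t\in\pi_l\setminus\pi_{l+1},\\ \varnothing&\text{if }t\in\pi_{q+1}.\end{cases}$$

The $\rho_l$ are nonempty and strictly decreasing, and each $\pi_l\setminus\pi_{l+1}$ is nonempty. So this function of $t$ and the record determine each other.

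*Conditions (b) and (c) are equivalent.* Let $\Theta(s_i)$ be the set of profiles with which $s_i$ is consistent. By (F1),

$$\Theta(Z(s))=\bigcap_i\Theta(s_i),\qquad \Theta(s_i)=\bigcup_{s_{-i}}\Theta(Z(s_i,s_{-i})).$$

Hence reduced strategies can be identified with the sets $\Theta(s_i)$, and (c) holds exactly when each agent has the same family of these sets in both mechanisms. By (F2), these families determine $C_G$.

For the converse, we show that the sets $\Theta(s_i)$ are exactly the maximal sets containing no pair whose conflict set includes $i$. By (F2), each $\Theta(s_i)$ contains no such pair, and every set containing no such pair lies in some $\Theta(s_i)$.

It remains to check maximality. Take $\theta\notin\Theta(s_i)$ and play $s_i$ against opponents who are truthful for $\theta_{-i}$. Play follows the path of $\theta$ until $i$ chooses an action that excludes $\theta_i$. Any $\theta'$ in the resulting cell belongs to $\Theta(s_i)$ and satisfies $i\in C_G(\theta,\theta')$. ∎

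## Appendix B. The Immediate Form

The construction follows the idea of the instantizing procedure of Chew and Wang (2022). A *question* of $i$ is a pair $(\pi,\rho)=(\Theta_i(\boldsymbol h),\Theta_{-i}(\boldsymbol h))$ with $\boldsymbol h$ fresh. The pair determines $\boldsymbol h$, because the $P^k$ strictly decrease along a path. Questions have three properties.

- **(Q1)** A question $(\pi,\rho)$ occurs in the record of $(i,\theta)$ exactly when $\theta\in\pi\times\rho$. By perfect recall, the preceding part of the record is the same for all such $\theta$.
- **(Q2)** Distinct questions with the same $\pi$ have disjoint messages, since they cannot occur in one record.
- **(Q3)** Call the entry following $(\pi,\rho)$ in the record of $(i,\theta)$ the *answer* of $\theta$. The answers partition $\pi$ into at least two sets, and the answer of $\theta$ is the one containing $\theta_i$.

To prove (Q3), let $\boldsymbol h$ be the last information set of $i$ with message $\rho$ on the path of $\theta$. The answer $a$ of $\theta$ is the action at $\boldsymbol h$ containing $\theta_i$. The path of any $\theta'\in a\times\rho$ passes through $\boldsymbol h$ and takes the action $a$. If the next information set of $i$ on that path had message $\rho$, its set of profiles would be $a\times\rho$. This set contains $\theta$, contrary to the choice of $\boldsymbol h$. So $\theta'$ also has answer $a$. It follows that overlapping answers coincide. The answers cover $\pi$, and each is a proper subset of it.

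*Existence.* Build a tree from the root $\Theta$ by the following rule. At a node carrying the product set $B$, agent $i$ is active if she has a question $(B_i,\rho)$ with $B_{-i}\subseteq\rho$. This question is unique by (Q2), and her actions are its answers. A node with no active agent is terminal. The nodes at which an agent faces the same question form an information set.

Induction using (Q1) and (Q3) gives the following invariant. If $\theta\in B$, then each $B_i$ is an entry $\pi_l$ of the record of $(i,\theta)$, and $i$ has so far faced exactly the first $l-1$ questions of that record.

Let $h(B)$ be the longest history of $G$ with $B\subseteq\Theta(h(B))$. If it is terminal, the invariant forces $B=\Theta(h(B))$, and nobody is active at $B$.

Otherwise, by the maximality of $h(B)$, some agent $i$ active at $h(B)$ has $B_i$ contained in none of her actions there. Take any such $i$ and any $\theta\in B$. Her information set at $h(B)$ is some $\boldsymbol h^k$, with $B_i\subseteq P^k$ and $B_i\not\subseteq P^{k+1}$. Since $B_i=\pi_l$ is one of the sets $P^1,\dots,P^{m+1}$, it equals $P^k$. Thus $\boldsymbol h^k$ is fresh and $\rho_l=R^k\supseteq B_{-i}$. So $i$ is active at $B$, and the answer of $\theta$ is contained in $P^{k+1}$. Consequently $B$ has successors, and for each successor $B'$ the history $h(B')$ strictly extends $h(B)$.

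The resulting structure $G^*$ therefore has no infinite play, has the cells of $G$, and satisfies $\ell_{G^*}\le\ell_G$. By the invariant, every question in the record of $(i,\theta)$ is asked on the path of $\theta$. By (Q1), the information set of the question $(\pi,\rho)$ has exactly the profiles $\pi\times\rho$, and perfect recall holds. So $G^*$ is a gradual mechanism with the records of $G$. Its messages strictly shrink along paths, and the rule for activity gives condition (ii) of immediacy.

*Uniqueness.* Consider any immediate mechanism with these records. By condition (i), all its information sets are fresh. They therefore correspond to the questions, and their actions are the answers. By condition (ii), the agents active at a non-terminal history are exactly those prescribed by the rule above. At a terminal history the rule makes nobody active. Induction on the length of histories shows that the mechanism is $G^*$. ∎
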